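# The Space Complexity of Chamberlin–Courant in Vote Streams with Many Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm reads $n$ votes over $m$ candidates once, and must name a committee of size $k$ that wins after at most $\epsilon n$ votes are changed. For the Approval-based Chamberlin–Courant rule, Dey, Talmon and van Handel gave the space bound $O(\epsilon^{-2}km\log m)$. We replace the factor $k$ by $\log(2k)$. We also show that the space complexity is $\Theta(\epsilon^{-2}m\log k\log(m/k))$ bits whenever $\epsilon$ is below an absolute constant, $2\le k\le\epsilon^7m$, and $n\ge\epsilon^{-2}k\ln m$. For the Borda-based rule, with $n$ above a polynomial in $m$ and $1/\epsilon$, we reduce their bound $O(\epsilon^{-2}k^3m^3\log m)$ to $O(\epsilon^{-2}m\log^3m)$. This is optimal up to logarithmic factors in the same range of $\epsilon$ and $k$.

## 1 Introduction

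The rules of Chamberlin and Courant [4] and of Monroe [14] judge a committee by how satisfied each voter is with her own representative. They suit tasks such as choosing a few products to show to a large population of customers. In such tasks the votes may be too many to store, and a committee has to be chosen from a short summary built in one pass.

Dey, Talmon and van Handel [7] formalized this problem. They ask for an *$\epsilon$-winning* committee, which is one that can be made a winner by changing an $\epsilon$ fraction of the votes. Their algorithms store a uniform sample of the votes. Their lower bounds are $\Omega(m)$ and $\Omega(1/\epsilon)$, and they leave the gap open.

We close this gap for Approval-CC up to a constant factor, and for Borda-CC up to logarithmic factors, when the candidates and voters are sufficiently many. Our lower bounds hold in the range

$$\epsilon\le\epsilon_0,\qquad 2\le k\le\epsilon^7m,\qquad n\ge\epsilon^{-2}k\ln m, \tag{$\star$}$$

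where $\epsilon_0>0$ is an absolute constant. Table 1 lists the results.

| Rule | Upper bound in [7] | Our upper bound | Our lower bound |
|---|---|---|---|
| Approval-CC | $\epsilon^{-2}km\log m$ | $\epsilon^{-2}m\ell\log(2k)$ | $\epsilon^{-2}m\ell\log(2k)$ |
| Borda-CC | $\epsilon^{-2}k^3m^3\log m$ | $\epsilon^{-2}m\ell\log(2k)\log m$ | $\epsilon^{-2}m\ell$ |
| Approval-M | $\epsilon^{-2}k^3m\log m$ | $\epsilon^{-2}km\ell$ † | $\epsilon^{-2}m\ell\log(2k)$ |
| Borda-M | $\epsilon^{-2}k^3m^5\log m$ | $\epsilon^{-2}km^3\ell\log m$ † | |

*Table 1: Space in bits, up to constant factors, with $\ell=\log(2m/k)$. The lower bounds assume $(\star)$. Our Approval-CC upper bound assumes $n\ge C_0\epsilon^{-1}k\log m$ for an absolute constant $C_0$, and holds for all $n$ with $\log m$ in place of $\ell$. Our Borda-CC upper bound assumes $n\ge C_0\epsilon^{-2}k^2m^2\log m$. Entries marked † guarantee only a score within $\epsilon n$ of the optimum.*

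Our Chamberlin–Courant algorithms sample long ballots less often than short ones, and then give them slightly *less* weight than an unbiased estimate would. This discount cancels the added variance from ballots that the output committee satisfies. The remaining ballots turn out to be short on average. Linear programming duality then lets us bound the number of changed votes directly.

### 1.1 Related Work

Approval-CC is the Max Cover problem, with voters as elements and candidates as sets. The best streaming bounds we know for near-optimal coverage are the following. Bateni, Esfandiari and Mirrokni [3] give a sketch of size $\tilde O(m/\epsilon^3)$, which Ene et al. [8] extend to streams with deletions. McGregor and Vu [13] use space $\tilde O(\epsilon^{-2}m\min\{k,1/\epsilon\})$ when the sets arrive one by one. These results give multiplicative guarantees on the score, and do not address $\epsilon$-winning committees. Example 1 below shows that for large $k$, using them as black boxes would require accuracy $O(\epsilon^2)$. The idea of spending $O(\epsilon k)$ seats on very long ballots comes from [3].

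Assadi [2] proves a lower bound of $\tilde\Omega(m/\epsilon^2)$ for estimating the optimal coverage when $k=2$ and sets arrive. The itemset bounds of Liberty et al. [12] imply, in suitable ranges, that estimating one committee's score takes about $\epsilon^{-2}m$ bits, and that estimating all scores takes about $\epsilon^{-2}km\log(m/k)$ bits. Our results place the task of finding a winner between these two. Our Borda-CC lower bound hides $\epsilon^{-2}$ indices in each candidate through weak correlations. This device is known from lower bounds for Euclidean sketches [9]; see also [1].

Dey and Bhattacharyya [6] study sampling for single-winner rules. Kehne [10] shows that additive approximation of the Approval-CC score takes $\Theta(\epsilon^{-2}k\log m)$ uniform samples when $m\ge k^{1+\Omega(1)}$. Finally, Lemma 1 bounds the probability of a convex event through a separating hyperplane, which is a classical method in large deviations [5].

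## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and assume $1\le k<m$ and $0<\epsilon<1$.

### 2.1 Proportional Representation

A *committee* is a set of $k$ candidates. In an Approval-based election, voter $v$ submits a set $A_v$. Her satisfaction with a candidate is $1$ if the candidate is in $A_v$, and $0$ otherwise. In a Borda-based election she submits a ranking, and her satisfaction with the candidate in position $i$ is $m-i$.

Let $\mathrm{sat}_v(S)$ be her largest satisfaction with a member of $S$. For rankings, $\mathrm{sat}_v(S)=m-\mathrm{pos}_v(S)$, where $\mathrm{pos}_v(S)$ is the best position of a member of $S$.

The Chamberlin–Courant (CC) score of $S$ is $\sum_v\mathrm{sat}_v(S)$. The Monroe (M) score is the largest total satisfaction of an assignment in which every member receives $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters. All committees of maximum score are winners.

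### 2.2 Vote Streams

The votes arrive once, in arbitrary order. As in [7], the algorithm knows $n,m,k,\epsilon$, may make random choices with prescribed probabilities, and has unlimited time. We count the bits it stores.

**Definition 1.** A committee is *$\epsilon$-winning* if it is a winner after some change of at most $\epsilon n$ votes. It is *$\epsilon$-optimal* if its score is within $\epsilon n$ of the maximum. A streaming algorithm is *$\epsilon$-approximate* if on every stream it returns an $\epsilon$-winning committee with probability at least $2/3$.

Our algorithms in fact fail with probability at most $\frac13\binom mk^{-1}$. Under both Approval-based rules, an $\epsilon$-winning committee is $2\epsilon$-optimal. The converse fails, even up to constant factors.

**Example 1.** Let $g$ divide $k$. Take a committee $S$ and, for each pair of its members, one voter approving just that pair. Add $k^2/g$ further candidates, each with $g$ voters who approve only that candidate.

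Replacing $j$ members of $S$ raises its Approval-CC score by $gj-\binom j2\le g^2$. Now change fewer than $gk/2$ votes. Some member of $S$ is then the only approved member for fewer than $g/2$ voters, and some outsider has more than $g/2$ unchanged voters. Swapping the two improves $S$. So for $\epsilon=g/(4k)$, the committee $S$ is $16\epsilon^2$-optimal but not $\epsilon$-winning.

The analyses in [7] estimate scores and then identify the two notions. We prove the $\epsilon$-winning guarantee for both CC rules without relying on that step.

### 2.3 Useful Results from Probability Theory

We use the inequalities of Hoeffding and McDiarmid, and the following standard facts. Information is measured in nats.

**Fact 1.** Let $Z=\sum_iN_i\xi_i$, where the $N_i$ are independent Poisson variables and the $\xi_i$ are numbers in $[-B,B]$. For $|\lambda|\le1/B$,
$$\ln\mathbb E e^{\lambda Z}\le\lambda\,\mathbb EZ+\lambda^2\operatorname{Var}Z .$$
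If all $\xi_i\ge0$, then $\Pr[Z\ge2\mu]\le e^{-\mu/(4B)}$ for $\mu\ge\mathbb EZ$, and $\Pr[Z\le\mu/2]\le e^{-\mu/(16B)}$ for $0\le\mu\le\mathbb EZ$.

This follows from $e^z\le1+z+z^2$ on $[-1,1]$ and Markov's inequality.

**Fact 2** (Hoeffding's inequality and [11, Lemma 8.1]). Let $p$ be the probability that $N$ independent uniform signs have sum at least $\theta N$, and let $L=\theta^2N/2$. If $\theta>0$ is below an absolute constant and $L$ is above an absolute constant, then $e^{-1.01L}\le p\le e^{-L}$.

**Fact 3.** (a) If a variable $X$ with $B$ possible values can be guessed from $W$ with probability $P$, then $H(X\mid W)\le1+(1-P)\ln B$ (Fano's inequality).

(b) If an event about $(X,W)$ has probability at most $\eta<1$ under the product of the marginals, then its true probability is at most $(I(X;W)+1)/\ln(1/\eta)$ (data processing).

## 3 Results

Section 3.1 gives the algorithms, and Section 3.2 gives the lower bounds.

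### 3.1 Upper Bounds

Let $K$ be the least even integer that is at least $200/\epsilon$, and put
$$\Lambda=\ln\Big(2^{k+4}\tbinom mk^2\Big),\qquad t=4K^2\Lambda,\qquad h=\lceil\ln(4m^2)\rceil .$$
Thus $t=O(\epsilon^{-2}k\log(2m/k))$. For any committee $S$, at most $m^{2j}$ committees $T$ have $|S\setminus T|=j$. Hence
$$\sum_{T\ne S}e^{-h|S\setminus T|}\le\frac13. \tag{1}$$

**Discounted sampling.** We view a vote $v$ as a chain $\mathcal F_v$ of sets. An approval vote has the single set $A_v$. A ranking has its prefixes of lengths $1,\dots,m-1$. In both cases, $\mathrm{sat}_v(S)$ is the number of sets in $\mathcal F_v$ that meet $S$. Each algorithm will give every set $A$ a *level* $x(A)\in[K]$, determined by its size.

For each vote we independently create a Poisson number of copies, with mean $t/n$. Each copy draws an independent *depth* $J\in[K]$ with $\Pr[J\ge x]=1/x$, and *retains* its sets of level at most $J$. A retained set gets weight
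$$w(A)=x(A)\Big(1-\frac{x(A)}K\Big).$$
The *sample score* of a committee is the total weight of the retained sets that it meets. The numbers of copies with given voter and depth are independent Poisson variables, so Fact 1 applies to sums over copies.

We measure the levels of the sets that a committee misses by
$$\Phi(S)=\sum_v\max\{x(A):A\in\mathcal F_v,\ A\cap S=\emptyset\},$$
where an empty maximum is $0$.

**Fractional repairs.** Fix a committee $S$ and a family $\mathcal T$ of rival committees. Let $G_v(T)$ and $L_v(T)$ be the positive and negative parts of $\mathrm{sat}_v(T)-\mathrm{sat}_v(S)$. Define $\rho(S,\mathcal T)$ as the minimum of $\sum_v(a_v+b_v)$ over $a_v\in[0,1]$ and $b_v\ge0$, subject to
$$\sum_v(1-a_v)G_v(T)\le\sum_v(1+b_v)L_v(T)\qquad\text{for all }T\in\mathcal T. \tag{2}$$
Here $a_v$ weakens the objections of $v$ to $S$, and $b_v$ strengthens her support. The program is feasible, since we may take every $a_v=1$.

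The next lemma says that a committee which is expensive to repair rarely wins the sample.

**Lemma 1.** *If $\rho(S,\mathcal T)\ge(2\Phi(S)+n)/K$, then the probability that no member of $\mathcal T$ has a higher sample score than $S$ is at most $e^{-\Lambda}$.*

*Proof.* Write $\rho=\rho(S,\mathcal T)$. By linear programming duality there are $y_T\ge0$ such that $G_v=\sum_Ty_TG_v(T)$ and $L_v=\sum_Ty_TL_v(T)$ satisfy
$$L_v\le1\ \text{ for all }v,\qquad\sum_v\big(\min\{1,G_v\}-L_v\big)=\rho .$$

For $A\in\mathcal F_v$, consider the number
$$\sum_Ty_T\big(\mathbf 1[A\cap T\ne\emptyset]-\mathbf 1[A\cap S\ne\emptyset]\big).$$
Since $\mathcal F_v$ is a chain, the positive ones among these numbers sum to $G_v$, and the negative ones sum to $-L_v$. Divide the positive ones by $\max\{1,G_v\}$, keep the others, and call the results $\gamma_v(A)$. For each voter, the values of either sign now have absolute sum at most $1$. The sum of all values is $\rho$.

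Let $P$ and $Q$ be the sums of $x(A)|\gamma_v(A)|$ over the positive and the negative values, respectively. A value can be positive only if $A$ misses $S$, so $P\le\Phi(S)$.

Let $Z$ be the sum of $w(A)\gamma_v(A)$ over all retained sets. If no rival beats $S$ in the sample, then $Z\le0$. A copy contributes at most $K$ in absolute value, and
$$\mathbb EZ=\frac tn\Big(\rho-\frac PK+\frac QK\Big).$$

Two sets of levels $x,x'$ are retained together with probability $1/\max\{x,x'\}$, and the product of their weights is at most $xx'$. Pairs of opposite sign contribute negatively to the second moment. So the contribution of one copy of $v$ has second moment at most
$$\sum_{A,A'\text{ of equal sign}}\min\{x(A),x(A')\}\,|\gamma_v(A)\gamma_v(A')|\le\sum_Ax(A)|\gamma_v(A)| .$$
Therefore $\operatorname{Var}Z\le\frac tn(P+Q)$. In Fact 1 with $\lambda=-1/K$, the terms containing $Q$ cancel:
$$\Pr[Z\le0]\le\mathbb Ee^{-Z/K}\le\exp\Big(-\frac t{Kn}\Big(\rho-\frac{2P}K\Big)\Big)\le e^{-t/K^2}\le e^{-\Lambda}.\qquad\square$$

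To use the lemma, we must show that the output has $\Phi=O(n)$, and we must turn a fractional repair into a change of whole votes. We start with approval votes.

**Theorem 1.** *For every $n$, there is an $\epsilon$-approximate streaming algorithm for Approval-CC that uses $O(\epsilon^{-2}m\log(2k)\log m)$ bits. If $n\ge C_0\epsilon^{-1}k\log m$, for an absolute constant $C_0$, it uses $O(\epsilon^{-2}m\log(2k)\log(2m/k))$ bits.*

*Proof.* Assume first that $n\ge Kk(h+1)$. Give $A_v$ the level
$$x_v=\min\{K/2,\ 1+\lfloor k|A_v|/m\rfloor\}.$$
Its weight $w_v$ lies in $[x_v/2,x_v]$. The number $N_v$ of retained copies of $A_v$ is Poisson with mean $t/(nx_v)$. The algorithm aborts if $\sum_vN_vx_v$ reaches $2t$. By Fact 1, this has probability at most $e^{-\Lambda}$.

The algorithm maintains a set $R$ of *reserved* candidates, initially empty. It stores each retained ballot that misses $R$. Whenever the stored ballots containing some candidate have total level above $2Kt/k$, it adds that candidate to $R$ and erases those ballots. Thus $|R|\le k/K$.

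Let $\mathcal T_R$ be the family of committees containing $R$. At the end, the algorithm returns a committee $S\in\mathcal T_R$ of largest sample score. The stored ballots suffice to find it, because every other retained ballot meets every member of $\mathcal T_R$.

**Claim 1.** *The algorithm uses $O((tm/k)\log(2k))$ bits.*

*Proof of Claim 1.* Fewer than $2t$ ballots are stored. Those of level below $K/2$ satisfy $|A_v|\le x_vm/k$, so their total size is at most $2tm/k$. The reservation rule keeps the sum of $x_v|A_v|$ over stored ballots at most $2Ktm/k$. Hence those of level $K/2$ have total size at most $4tm/k$.

We therefore store a binary matrix with at most $2tm$ entries and at most $6tm/k$ ones. Encode each gap $g$ between consecutive ones with $O(\log(2g))$ bits. Concavity of the logarithm gives the bound. Holding the current vote, scanning the matrix and enumerating committees take another $O(m+\log t)$ bits. $\diamond$

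**Claim 2.** *With probability at least $1-\frac13\binom mk^{-1}$, the algorithm does not abort and $\rho(S,\mathcal T_R)\le49n/K$.*

*Proof of Claim 2.* The retained weight is at most $2t$, and $|S\setminus R|\ge k/2$. So some member of $S\setminus R$ can be removed at a loss of at most $4t/k$. By the choice of $S$, the retained ballots that miss $S$ and contain any given candidate then have weight at most $4t/k$. Summing over the candidates gives
$$\sum_{v:A_v\cap S=\emptyset}N_vx_v^2\le2\sum_{v:A_v\cap S=\emptyset}N_vw_v\Big(1+\frac{k|A_v|}m\Big)\le12t .$$

For a fixed committee $S$, the left side has mean $t\Phi(S)/n$. If $\Phi(S)>24n$, then by Fact 1 with $B=K^2$ it is at most $12t$ with probability at most $e^{-\Lambda}$. For a fixed pair $R\subseteq S$ with $\Phi(S)\le24n$ and $\rho(S,\mathcal T_R)>49n/K$, Lemma 1 shows that the algorithm ends with this pair with probability at most $e^{-\Lambda}$. Including the abort, there are at most $3\cdot2^k\binom mk$ bad events, and a union bound proves the claim. $\diamond$

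**Claim 3.** *If $\rho=\rho(S,\mathcal T_R)\le49n/K$, then $S$ is $\epsilon$-winning.*

*Proof of Claim 3.* Take an optimal solution of (2). We first delete and add voters, and afterwards convert these operations into changes.

*Step 1: rivals containing $R$.* Delete each voter $v$ not satisfied by $S$ independently, with probability $\min\{1,2a_v\}$. Let $D$ be the deleted set. For each such voter, $\mathbb E\exp(a_v-\mathbf 1[v\in D])\le1$. Hence, for each $T\ne S$, the inequality
$$\sum_{v\notin D}G_v(T)\le\sum_v(1-a_v)G_v(T)+h|S\setminus T| \tag{3}$$
fails with probability at most $e^{-h|S\setminus T|}$. By (1) and Markov's inequality, some $D$ with $|D|\le4\rho$ satisfies (3) for all $T$.

Assign every voter satisfied by $S$ to a member she approves. For each $c\in S$, add $h+\lceil\sum_{v\text{ assigned to }c}b_v\rceil$ votes $\{c\}$. If $L_v(T)=1$, then $v$ is assigned to a member of $S\setminus T$. So the added votes give $S$ a lead of at least $h|S\setminus T|+\sum_vb_vL_v(T)$ over $T$. By (2) and (3), no member of $\mathcal T_R$ now beats $S$. We added at most $\rho+k(h+1)\le50n/K$ votes.

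*Step 2: the other rivals.* The election now has $n'\le2n$ voters. Add $\lfloor2n'/k\rfloor$ votes $\{c\}$ for each $c\in R$, which is at most $4n/K$ votes in total.

Suppose $T$ omits a reserved candidate. Since $|T\setminus R|\ge k/2$, some member of $T\setminus R$ can be removed at a loss of at most $\lfloor2n'/k\rfloor$. Replacing that member by the omitted candidate does not lower the score. Repeating this leads into $\mathcal T_R$, so $S$ is a winner.

*Step 3: conversion.* Let $z\le196n/K\le\epsilon n$ be the larger of the numbers of deletions and additions. If $S$ leaves at most $z$ original voters unsatisfied, change their votes so that $S$ satisfies everyone. Otherwise, delete more unsatisfied voters, or add more votes $\{c\}$ with $c\in S$, until both numbers equal $z$. Neither operation helps a rival against $S$. The resulting election differs from the original in at most $z$ votes. $\diamond$

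It remains to treat $n<Kk(h+1)$. Retain every ballot once, with weight $1$, and reserve a candidate when more than $Kn/k$ stored ballots contain it. Again $|R|\le k/K$. The stored matrix has at most $nm$ entries and at most $Knm/k$ ones, so $O(K^2hm\log(2k))$ bits suffice. The output is an exact optimum within $\mathcal T_R$, and Steps 2 and 3 show that it is $\epsilon$-winning. $\square$

Rankings need no reserved seats, because some committee always has average position $O(m/k)$.

**Theorem 2.** *If $n\ge C_0\epsilon^{-2}k^2m^2\log m$, for an absolute constant $C_0$, there is an $\epsilon$-approximate streaming algorithm for Borda-CC that uses $O(\epsilon^{-2}m\log(2k)\log(2m/k)\log m)$ bits.*

*Proof.* Give a prefix of length $s$ the level $x_s=\min\{K,\lceil ks/m\rceil\}$, and return a committee $S$ of largest sample score.

Sets of level $K$ have weight zero. A copy of depth $J$ is therefore described by an ordered prefix of length at most $(m/k)\min\{J,k\}$. We have $\mathbb E\min\{J,k\}\le1+\ln k$. By Fact 1, the total length is at most $2(tm/k)(1+\ln k)$ except with probability $e^{-\Lambda}$, and otherwise we abort. Each entry takes $O(\log m)$ bits, which gives the space bound.

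Let $\mathcal T$ be the family of all committees.

**Claim 4.** *With probability at least $1-\frac13\binom mk^{-1}$, the algorithm does not abort and $\rho(S,\mathcal T)\le67n/K$.*

*Proof of Claim 4.* Let $Z(T)$ be $k/m$ times the weight of the retained sets that miss $T$. The output minimizes $Z$, and one copy contributes at most $K^2$.

In any ranking, a uniformly random committee has expected position $(m+1)/(k+1)$. Hence some fixed committee $T^*$ has $\sum_v(\mathrm{pos}_v(T^*)-1)\le nm/k$, so $\mathbb EZ(T^*)\le t$. Except with probability $e^{-\Lambda}$, we have $Z(T^*)\le2t$.

On the other hand, for every $u\in[m-1]$,
$$\frac km\sum_{s\le u}\Big(1-\frac{x_s}K\Big)\ge\frac k{2m}\min\Big\{u,\Big\lfloor\frac{Km}{2k}\Big\rfloor\Big\}\ge\frac{x_u-1}8 .$$
Thus $\mathbb EZ(T)\ge t(\Phi(T)-n)/(8n)$. By Fact 1, a fixed $T$ with $\Phi(T)>33n$ has $Z(T)\le2t$ with probability at most $e^{-\Lambda}$. Apply Lemma 1 to each remaining committee with $\rho>67n/K$, and take a union bound. $\diamond$

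**Claim 5.** *If $\rho=\rho(S,\mathcal T)\le67n/K$ and $n\ge8K^2k^2m^2h$, then $S$ is $\epsilon$-winning.*

*Proof of Claim 5.* Let $\tilde v$ be the vote $v$ with her favorite member of $S$ moved to the top. On $\tilde v$, the lead of $S$ over any $T$ is at least $L_v(T)$.

Take an optimal solution of (2), and form a weighted election with two parts. The *old part* gives weight $1-a_v$ to each $v$. The *new part* gives weight $a_v+b_v$ to each $\tilde v$. For each $c\in S$, it also gives weight $n/(Kk)$ to some ranking with $c$ first. By (2), $S$ leads every $T$ by at least $|S\setminus T|\,n/(Kk)$. Scale all weights by the factor $\lambda\in[1/2,1]$ that makes their sum $n$.

Now let each voter independently keep her vote with probability $\lambda(1-a_v)$. Otherwise she draws a vote from the new part, in proportion to weight. The expected election is the scaled weighted election, and the expected number of draws is $\lambda(\rho+n/K)\le68n/K$.

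By Hoeffding's inequality, a rival with $|S\setminus T|=j$ beats $S$ with probability at most
$$\exp\Big(-\frac{j^2n}{8K^2k^2m^2}\Big)\le e^{-jh}.$$
By (1) and Markov's inequality, some outcome makes $S$ a winner with at most $136n/K\le\epsilon n$ changes. $\diamond$

The two claims prove the theorem. $\square$

The proof of Lemma 1 needs the score to be a sum over voters, so it does not cover Monroe. For the score guarantee analyzed in [7], a standard concentration argument already reduces the space.

**Proposition 1.** *With probability at least $2/3$, an $\epsilon$-optimal committee can be found in one pass using $O(\epsilon^{-2}km\log(2m/k))$ bits for Approval-M, and $O(\epsilon^{-2}km^3\log(2m/k)\log m)$ bits for Borda-M.*

*Proof.* Satisfactions lie in $[0,U]$, where $U=1$ or $U=m$. Put $t_0=100U^2\epsilon^{-2}\Lambda$. If $n\le t_0$, store every vote. Otherwise store a Poisson number of copies of each vote, with mean $2t_0/n$. Except with probability $2e^{-\Lambda}$, the total number $\tau$ lies in $[t_0,4t_0]$, and we abort if it does not. Given $\tau$, the copies are distributed as independent uniform samples.

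For a distribution $\mu$ on votes, let $\phi_S(\mu)$ be the best mean satisfaction of a fractional assignment that gives mass $1/k$ to each member of $S$. Let $\mu$ describe the election and $\hat\mu$ the sample. We return a maximizer of $\phi_S(\hat\mu)$.

The Monroe score of $S$ is at least $n\phi_S(\mu)$, by integrality of flows. It is at most $n\phi_S(\mu)+kU$, since moving a total of at most $k$ voters, fractionally, balances the loads.

By concavity, $\mathbb E\phi_S(\hat\mu)\le\phi_S(\mu)$. Conversely, apply the optimal assignment for $\mu$ to the sample. Each load has mean $1/k$ and variance at most $1/(k\tau)$, so rebalancing loses at most $U\sqrt{k/\tau}$ in expectation.

One sample affects $\phi_S(\hat\mu)$ by at most $U/\tau$. McDiarmid's inequality therefore bounds its deviation from its mean by $U\sqrt{\Lambda/\tau}$, except with probability $2e^{-2\Lambda}$. Since $k\le2\Lambda$, a union bound shows that every score is estimated within
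$$nU\big(k/n+\sqrt{k/\tau}+\sqrt{\Lambda/\tau}\big)\le\epsilon n/2 .\qquad\square$$

### 3.2 Lower Bounds

In both proofs, Alice supplies the first part of the stream and Bob the second. Let $\Pi$ consist of the algorithm's $s$-bit state after Alice's part, together with all of its random choices, past and future. The mutual information between $\Pi$ and Alice's input is at most $s$. The other symbols are local to each proof.

In the first construction, Alice describes $\Omega(m)$ candidates. Each has about $\epsilon^{-2}\log(m/k)$ supporters, and each supporter takes about $\log k$ bits to name. We show that a constant fraction of this information must be kept.

**Theorem 3.** *Assume $(\star)$. Every streaming algorithm for Approval-CC or Approval-M that returns a $2\epsilon$-optimal committee with probability at least $2/3$ uses $\Omega(\epsilon^{-2}m\log k\log(m/k))$ bits. In particular, this holds for every $\epsilon$-approximate algorithm.*

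*Proof.* Put
$$\kappa=10^{-7},\quad\theta=\frac{1280\epsilon}\kappa,\quad M=\Big\lfloor\frac m{2k}\Big\rfloor,\quad N=\Big\lceil\frac{\ln M}{20\theta^2}\Big\rceil,\quad r=\lceil\kappa k\rceil,\quad u=k-r .$$
Then $u\ge k/2$. Define $L$ and $p$ as in Fact 2, so that $p\ge M^{-0.03}$. Throughout, $o(1)$ refers to $\epsilon\to0$, uniformly in the other parameters.

A *pattern* is an $N\times u$ matrix with exactly one nonzero entry in each row, equal to $\pm1$. Two patterns $x,x'$ are *close* if their entrywise inner product satisfies $\langle x,x'\rangle\ge N/100$. An $N\times u$ sign matrix $q$ *favors* $x$ if $\langle x,q\rangle\ge\theta N$.

**Claim 6.** *There are $z_1,\dots,z_M\in\{\pm1\}^N$ with the following property. Let $q$ have $u$ columns drawn independently and uniformly from this list. Then $q$ favors any fixed pattern with probability at most $2p$. It favors both of two fixed patterns that are not close with probability at most $2p^2e^{L/25}$.*

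*Proof of Claim 6.* Choose the list uniformly at random. For each $a\in\{-2,\dots,2\}^N$, we want the distribution function of $\langle a,z\rangle$ over the list to be within $p^2/(2N)$ of the one for uniform signs. By Hoeffding's inequality, this fails for some $a$ with probability at most
$$2\cdot5^N(4N+1)\exp\big(-Mp^4/(2N^2)\big).$$
This is below $1$, since $Mp^4\ge M^{0.88}$ and $N^3=O(M^{6/7}\ln^3M)$. Fix a good list.

A pattern, or a sum of two patterns, has at most $2N$ nonzero columns. Replace the corresponding columns of $q$ by uniform ones, one at a time. Each tail probability of the inner product changes by at most $p^2$ in total. This gives the first bound.

If $x,x'$ are not close, then $\|x+x'\|^2\le2.02N$. Hence
$$\Pr[\langle x+x',q\rangle\ge2\theta N]\le e^{-2L/1.01}+p^2\le2p^2e^{L/25}.\qquad\diamond$$

**Alice's votes.** Let $B=\lfloor e^{L/5}\rfloor$. There are $D=B\lfloor m/(2B)\rfloor\ge m/4$ *data candidates*, divided into fixed groups of size $B$. There are also *query candidates* $(b,i)\in[u]\times[M]$. Nobody approves the remaining candidates.

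Alice's input $X$ consists of an independent uniform pattern $X_c$ for each data candidate $c$. She creates one voter for each $(a,b,\sigma)\in[N]\times[u]\times\{\pm1\}$. This voter approves the data candidates with $X_c(a,b)=\sigma$, and the query candidates $(b,i)$ with $z_i(a)=-\sigma$. Every candidate is approved by at most $N$ of her voters.

**Bob's votes.** Bob chooses an independent uniform query candidate $(b,i_b)$ for each $b\in[u]$. We write $q$ both for this choice and for the matrix with columns $z_{i_b}$.

Call one of Alice's voters *open* if she approves no chosen query candidate. A data candidate $c$ is approved by exactly $h_c=(N+\langle X_c,q\rangle)/2$ open voters. Let $Y_c$ indicate that $q$ favors $X_c$. Given any $q$, the $Y_c$ are independent with mean $p$.

A group is *active* if exactly one of its members has $Y_c=1$. That member is its *leader*. We tell Bob the set $\mathcal A$ of active groups, and he tries to find their leaders.

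He splits $\mathcal A$ into batches of $r$ groups, leaving out fewer than $r$. For each batch he runs the algorithm onward from $\Pi$. The $r$ groups of the batch and the $u$ chosen query candidates, taken as singletons, form $k$ disjoint sets, which we call *demands*. For each demand, Bob submits $2N$ votes approving exactly that set.

The election has $n_0\in[3kN,4kN]$ votes, and $n_0\le n$ by $(\star)$. To reach length $n$, the players repeat each vote $\lfloor n/n_0\rfloor$ times and append empty votes. No candidate is then approved by more than $\lfloor n/k\rfloor$ voters. Hence Monroe scores equal CC scores, and we treat both rules at once. We measure scores before repetition. In these units, a successful run has error at most
$$4\epsilon n_0\le16\epsilon kN\le\theta rN/80 .$$

If the output misses a demand, some member can be removed without losing another demand. Replacing that member by a candidate from the missed demand loses at most $N$ and gains at least $2N$. So Bob can make the output meet all demands without lowering its score. It then contains one member of each group in the batch, and he guesses that this member is the leader.

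To analyze these guesses, we must control the overlaps between data candidates. For a set $T$ of $r$ data candidates, let $\mathrm{ov}(T)$ be $\sum_{c\in T}h_c$ minus the number of open voters satisfied by $T$. Its mean is the same for all $T$ and $q$.

**Claim 7.** *With probability at least $1-1/M$, every $\mathrm{ov}(T)$ is within $\theta rN/160$ of this mean.*

*Proof of Claim 7.* Fix $q$ and $T$. The patterns of $T$ have $rN$ independent rows, each of which selects a voter. As a function of one row, $\mathrm{ov}(T)$ is a constant plus the indicator that the selected voter is open and is also selected by another row. For any values of the other rows, this indicator has mean at most $(r-1)/(2u)\le\kappa$.

Reveal the rows one at a time. Each increment of the Doob martingale has the form $\varphi-\mathbb E\varphi$, where $\varphi\in[0,1]$ has conditional mean at most $\kappa$. Thus, for $|\lambda|\le1$,
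$$\mathbb Ee^{\lambda(\mathrm{ov}(T)-\mathbb E\,\mathrm{ov}(T))}\le e^{\lambda^2\kappa rN}.$$
Taking $\lambda=\pm\theta/(320\kappa)$ bounds the failure probability for $T$ by
$$2\exp\Big(-\frac{\theta^2rN}{4\cdot160^2\kappa}\Big)\le2M^{-4r}.$$
There are at most $(eD/r)^r\le M^{2r}$ sets $T$. $\diamond$

The next two claims bound the same mutual information from below and from above.

**Claim 8.** $I(Y;\Pi\mid q)\ge DpL/11$.

*Proof of Claim 8.* Since $Bp=o(1)$, we have $\mathbb E|\mathcal A|=(1-o(1))Dp$. Call an active group *clear* if every member other than its leader has $\langle X_c,q\rangle\le\theta N/2$. Given $q$ and $Y$, an active group fails to be clear with probability at most $Be^{-L/4}=o(1)$.

Suppose that a run succeeds and that the event of Claim 7 holds. Compare Bob's committee with the one formed by the batch's leaders and the chosen query candidates. We obtain
$$\sum_{\text{groups of the batch}}(h_{\text{leader}}-h_{\text{guess}})\le\frac{\theta rN}{80}+2\cdot\frac{\theta rN}{160}=\frac{\theta rN}{40}.$$
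All terms are nonnegative, and a wrong guess in a clear group contributes at least $\theta N/4$. So the run errs on at most $r/10$ clear groups.

Each stream is determined by $X$ and $q$, so given these, each run fails with probability at most $1/3$. The omitted groups, the unclear groups and the failure of Claim 7 together account for at most $r+o(Dp)+D/M=o(Dp)$ groups in expectation. The expected number of correct guesses is therefore at least
$$\big(1-\tfrac13-\tfrac1{10}-o(1)\big)Dp\ge Dp/2 .$$

Given $q$ and $\mathcal A$, the leaders are independent and uniform in their groups, and the guesses are functions of $\Pi$. Both $\mathcal A$ and the leaders are functions of $Y$. By Fact 3(a),
$$I(Y;\Pi\mid q)\ge I(\text{leaders};\Pi\mid q,\mathcal A)\ge\tfrac12Dp\ln B-Dp\ge DpL/11.\qquad\diamond$$

**Claim 9.** *For an absolute constant $\beta>0$,*
$$I(Y;\Pi\mid q)\le Dp\Big(6+\frac L{25}\Big)+\frac{6pL(s+D)}{\beta N\ln k}.$$

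*Proof of Claim 9.* Order the data candidates, and let $W_c=(\Pi,X_{<c})$. The chain rule and the independence of the patterns give
$$I(Y;\Pi\mid q)\le\sum_cI(Y_c;W_c\mid q),\qquad\sum_cI(X_c;W_c)=I(X;\Pi)\le s. \tag{4}$$

Fix $c$ and drop the subscript. The pair $(X,W)$ is independent of $q$. With $\pi=\Pr[Y=1\mid W,q]$, we have
$$I(Y;W\mid q)=\mathbb E\Big[\pi\ln\frac\pi p+(1-\pi)\ln\frac{1-\pi}{1-p}\Big]\le\mathbb E\Big[Y\ln\frac\pi p\Big]+2p. \tag{5}$$

Draw a fresh pattern $X'$ from the conditional law of $X$ given $W$. Put $\nu=\Pr[X'\text{ is close to }X\mid X,W]$, and let $\mathcal H$ be the event $\nu>p$.

A uniform pattern is close to a fixed one with probability at most $e^{-N/20000}$, by Hoeffding's inequality. This probability is also at most $2^Nk^{-N/100}$, because at least $N/100$ rows must agree and each row has $2u\ge k$ possible values. Together these bounds give $k^{-\beta N}$, for an absolute $\beta>0$ and all $k\ge2$.

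Under the product of the marginals of $X$ and $W$, Markov's inequality therefore bounds the probability of $\mathcal H$ by $k^{-\beta N}/p\le k^{-\beta N/2}$. By Fact 3(b),
$$\Pr[\mathcal H]\le\frac{2(I(X;W)+1)}{\beta N\ln k}. \tag{6}$$

On $\mathcal H$, we use $\pi\le1$ and the first bound of Claim 6:
$$\mathbb E[Y\mathbf 1_{\mathcal H}\ln(\pi/p)]\le2p\Pr[\mathcal H]\ln(1/p)\le3pL\Pr[\mathcal H].$$

Off $\mathcal H$, note that $\mathbb E[Y\mathbf 1_{\mathcal H^c}\pi]$ is the probability that $\mathcal H$ fails and $q$ favors both $X$ and $X'$. By Claim 6, close pairs contribute at most $p\cdot2p$, and the other pairs at most $2p^2e^{L/25}$. Since $\ln z\le L/25+ze^{-L/25}$ for $z>0$,
$$\mathbb E[Y\mathbf 1_{\mathcal H^c}\ln(\pi/p)]\le pL/25+4p .$$

Insert both estimates and (6) into (5), and sum over $c$ using (4). $\diamond$

Since $L$ is large and $1/11>1/25$, Claims 8 and 9 give $s+D=\Omega(DN\ln k)$. As $N$ is also large,
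$$s=\Omega(DN\ln k)=\Omega(\epsilon^{-2}m\log k\log(m/k)).\qquad\square$$

For small $\epsilon_0$, the range $(\star)$ meets the condition on $n$ in Theorem 1. The two bounds therefore match.

**Corollary 1.** *Under $(\star)$, the optimal space of an $\epsilon$-approximate streaming algorithm for Approval-CC is $\Theta(\epsilon^{-2}m\log k\log(m/k))$ bits.*

Rankings pose a further difficulty. Changing $\epsilon n$ votes can move a score by about $\epsilon nm$, whereas the best committee is within $nm/k$ of a perfect score. We handle this by comparing the output with a random rival that does well on every possible ranking.

**Theorem 4.** *Assume $(\star)$. Every $\epsilon$-approximate streaming algorithm for Borda-CC uses $\Omega(\epsilon^{-2}m\log(m/k))$ bits.*

*Proof.* Split the candidates into $\lceil k/2\rceil$ blocks of size $M$ or $M+1$, where $M=\lfloor m/\lceil k/2\rceil\rfloor\ge\epsilon^{-7}$. Of these, $r=\lfloor k/2\rfloor$ are *main* blocks. If $k$ is odd, one block is *spare*.

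Let $C_1$ be a large absolute constant, and let $d$ be the largest odd integer not exceeding $(C_1\epsilon)^{-2}$. For uniform signs $\omega_i$, put
$$\theta=\mathbb E[\omega_1\operatorname{sign}(\omega_1+\dots+\omega_d)]=\frac{\mathbb E|\omega_1+\dots+\omega_d|}d\ge\frac1{2\sqrt d}\ge\frac{C_1\epsilon}2 .$$
Let $B=\lfloor\sqrt M\rfloor$, $G=\lfloor(M-dB)/(2B)\rfloor$, $D=2BG$, and $\Delta=\theta D/800$.

A main block has $D$ *data candidates* $(g,i,\sigma)\in[G]\times[B]\times\{\pm1\}$, where $g$ is called the candidate's *group*. The other members of the block are *query candidates*. There are at most $(d+2)B+1\le\epsilon M$ of them, and we label $dB$ of them by the pairs in $[d]\times[B]$.

For each main block, Alice holds independent uniform permutations $\pi_{g,j}$ of $[B]$, for $g\in[G]$ and $j\in[d]$. For each main block, Bob holds an independent uniform group $g^*$ and labeled query candidate $q=(j^*,l^*)$. He wants to learn $\pi_{g^*,j^*}(l^*)$.

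**The votes.** We first describe weighted random votes. Each belongs to one block and ranks that block above all other candidates. Unspecified orders are fixed in advance. A main block has four kinds of votes.

1. *Bob, weight $1$.* Rank $q$ first, then the rest of the block in uniformly random order.
2. *Bob, weight $1$.* Rank the data candidates in uniformly random order, then the query candidates.
3. *Bob, weight $\theta/400$.* Proceed as in kind 2, but move group $g^*$ to the front.
4. *Alice, weight $1/100$.* Give the query candidates independent uniform signs $\omega$. Give the data candidate $c=(g,i,\sigma)$ the sign
$$\chi_c=\sigma\cdot\operatorname{sign}\Big(\sum_{j\in[d]}\omega_{(j,\pi_{g,j}^{-1}(i))}\Big).$$
Rank the negative query candidates first, then the positive data candidates, then the negative data candidates, and then the positive query candidates. Order each of the two classes of data candidates uniformly at random.

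The spare block has only kind 1, with a fixed candidate as $q$. The total weight $W$ lies in $[2r,4r]$.

The *cost* of a set $T$ on a vote $v$ is $\min\{\mathrm{pos}_v(T),M+1\}$, and it is $M+1$ if $T$ is empty. It depends only on the part of $T$ in the vote's block. Let $\mathrm{cost}(T)$ be the weighted sum of expected costs.

Let $S^*$ contain $q$ from every block, and $c^*=(g^*,\pi_{g^*,j^*}(l^*),+1)$ from every main block. This is a committee of size $k$.

**Claim 10.** *If a committee $S$ differs from $S^*$ in $z$ main blocks, then $\mathrm{cost}(S)\ge\mathrm{cost}(S^*)+z\Delta$. Replacing one $c^*$ by another data candidate of its block raises the cost by at most $3\Delta$.*

*Proof of Claim 10.* Consider a pair $\{q,c\}$ in a main block, with $c=(g,i,\sigma)$. Its expected costs on kinds 1 and 2 do not depend on $c$. On kind 3, membership in group $g^*$ saves $D/2$.

On kind 4, exactly half of the data candidates are positive. Given the signs, the expected position of $c$ among them is $(D+1)/2-\chi_cD/4$. This position matters only when $\omega_q=1$. Since $\mathbb E\chi_c=0$, the expected cost is a constant minus $(D/8)\,\mathbb E[\omega_q\chi_c]$.

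Altogether, the weighted cost of the pair is a constant minus
$$\Delta\big(\mathbf 1[g=g^*]+\sigma\,\mathbf 1[i=\pi_{g,j^*}(l^*)]\big).$$
So every data candidate other than $c^*$ is worse than $c^*$ by between $\Delta$ and $3\Delta$.

To compare other subsets of a block, add a charge of $M/3$ per member. All committees pay the same total charge. Including the charge, $\{q,c^*\}$ costs at most $1.2M$. For a subset of size $a$, kinds 1 and 2 together with the charge give these lower bounds:

- $0.99M\big(\frac2{a+1}+\frac a3\big)$, if it omits $q$;
- $0.99M\big(\frac1a+\frac a3\big)$, if it contains $q$ and $a\ne2$;
- $0.99M\cdot\frac53$, if it consists of $q$ and another query candidate.

Each is at least $1.32M>1.2M+\Delta$. In the spare block, $\{q\}$ costs $1+M/3$, and every other subset costs at least $2M/3$. Summing over the blocks proves the claim. $\diamond$

The players divide the $n$ votes in proportion to their weights, up to rounding, so each has $\Omega(n)$ votes. Since $n\ge\epsilon^{-2}k\ln m$, Hoeffding's inequality and a union bound let each player choose votes from their own distribution that preserve every committee's mean cost within $O(\epsilon M)$. On the resulting stream, each committee $T$ has mean cost $\mathrm{cost}(T)/W\pm O(\epsilon M)$. The hidden constant does not depend on $C_1$.

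**Claim 11.** *Every $\epsilon$-winning committee $S$ agrees with $S^*$ in at least $9r/10$ main blocks.*

*Proof of Claim 11.* Form a random committee $T$ from $S^*$. Independently in each main block, with probability $1/100$, replace $c^*$ by a uniform member of the block other than $q$. The replacement is a query candidate with probability at most $2\epsilon$, and a block never costs more than $3M$. By Claim 10, for large $C_1$,
$$\mathbb E\,\mathrm{cost}(T)\le\mathrm{cost}(S^*)+\frac r{100}(3\Delta+6\epsilon M)\le\mathrm{cost}(S^*)+\frac{r\Delta}{25}.$$

Any $a$ candidates from main blocks are all missed by $T$ with probability at most $e^{-a/(100M)}$. At most $M+1$ candidates lie outside the main blocks. Summing over prefixes shows that $\mathbb E\,\mathrm{pos}_v(T)\le102M$ for *every* ranking $v$.

Fix a change of at most $\epsilon n$ votes that makes $S$ a winner. After the change, the sum of the positions of $S$ is at least its total cost on the original stream minus $\epsilon n(M+1)$. The committee $T$ meets every block, so its positions equal its costs on unchanged votes. Its expected sum of positions is thus at most its expected total cost on the original stream plus $102\epsilon nM$.

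Since $S$ is a winner,
$$\mathrm{cost}(S)\le\mathbb E\,\mathrm{cost}(T)+O(\epsilon MW).$$
We have $\Delta=\Omega(C_1\epsilon M)$. For large $C_1$, the right side is therefore at most $\mathrm{cost}(S^*)+r\Delta/10$. Now apply Claim 10. $\diamond$

Consequently, Bob recovers a uniformly random one of the $rGdB$ entries of Alice's permutations with probability at least $\frac23\cdot\frac9{10}=0.6$. He uses only $\Pi$ and randomness independent of her input. By Fact 3(a) and subadditivity, her input has entropy at most $rGdB(1+0.4\ln B)$ given $\Pi$. Its unconditional entropy is $rGd\ln(B!)\ge rGdB(\ln B-1)$. Hence
$$s=\Omega(rGdB\ln B)=\Omega(\epsilon^{-2}m\log(m/k)).\qquad\square$$

## 4 Discussion and Outlook

In the range $(\star)$, the space needed for Approval-CC is now known up to a constant factor. Several questions remain.

**Other parameter ranges.** We did not optimize the exponent $7$ in $(\star)$. Some restriction is necessary: for fixed $m$ and $k$, the sample scores of all committees can be maintained in $O(\log(2/\epsilon))$ bits. The transition between the two regimes is open.

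**Rankings.** Theorems 2 and 4 differ by a factor of $O(\log k\log m)$. The condition on $n$ in Theorem 2 is used only for the rounding in Claim 5, and a better rounding might remove it.

**The Monroe rule.** For $\epsilon$-optimal Approval-M committees, Proposition 1 and Theorem 3 match under $(\star)$ when $k$ is constant. In general they differ by a factor of $O(k/\log k)$. We have not proved an upper bound for $\epsilon$-winning Monroe committees.
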